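\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\WW}{\mathcal W}
\newcommand{\St}{\mathcal S}
\newcommand{\TV}{d_{TV}}
\newcommand{\cvp}{\stackrel{p}{\longrightarrow}}
\newcommand{\cvd}{\stackrel{d}{\longrightarrow}}

\title{\bf Weak exogeneity and the limits of testing cross-sectional independence in large Gaussian panel data models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how much power a test of cross-sectional independence can guarantee when the regressors are only weakly exogenous. The panel has Gaussian errors, $n/T\to c\in(0,\infty)$, and a fixed number $k\ge2$ of regressors whose cumulative leverage is at most $\Lambda$, where $10k\log T\le\Lambda\le T^{1/4}$. Size and power are both evaluated in the worst case over the regressor process. Against one factor of strength $h$ with uniformly distributed direction, the power envelope over all tests is a step function: it equals the nominal level for $h<\sqrt c$ and one for $h>\sqrt c$. The reason is that feedback can make independent errors asymptotically indistinguishable from factor errors. For $h<c/(1+2\sqrt c)$ this already happens in the fixed effects model with one regressor. Against general alternatives, the squared Frobenius distance needed for detection is of exact order $\Lambda$, whereas it is of order one for observed errors. If the normalized Gram matrices have nonrandom limits, uniformly over units and over each fraction of the sample, the envelope for observed errors is restored.
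\end{abstract}

\noindent{\it Keywords:} Cross-sectional dependence, Feedback, Large panels, Power envelope, Random Matrix Theory

\section{Introduction}

Tests of cross-sectional independence are computed from regression residuals, and in many panels the regressors respond to past shocks. Lagged outcomes, prices and policy variables are examples. Such regressors are weakly exogenous, or predetermined. Since the feedback mechanism is rarely known, one would like a test that keeps its size and its power whatever that mechanism is.

Most tests descend from the Lagrange multiplier ($LM$) statistic of \citet{bp}. Corrections for a large number $n$ of units were derived by \citet{puy}, \citet{bfk} and \citet{liyao}, mainly under strict exogeneity. \citet{hoy} treat dynamic models when $n^2/T\to0$. \citet{hly} propose two statistics, $RLM$ and $RLM_{PE}$, for weakly exogenous regressors under the simultaneous limit scheme
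\[
\text{SIM-L:}\qquad n,T\to\infty,\quad n/T\to c\in(0,\infty).
\]
These are standardized traces of the second and fourth powers of the residual correlation matrix. For heterogeneous panels the authors assume that each normalized Gram matrix has a nonrandom limit. They leave open the power of their tests and the best choice of the exponent. Serially correlated Gaussian data have recently been treated by \citet{hkk}.

For observed Gaussian errors, power is well understood. A factor of strength $h$ moves the largest sample eigenvalue only if $h>\sqrt c$ \citep{bbp,bs}. \citet{omh} showed that nontrivial power is nevertheless available for every $h<\sqrt c$, and they computed the envelope. \citet{caima} found the minimax Frobenius separation rate, and \citet{hpt} proved that an $LM$ type test attains the envelope against dense alternatives. Each regression has only finitely many coefficients, so one might expect a suitable bias correction to carry these results over to residuals. We show that under weak exogeneity no correction can.

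The paper makes two contributions. Both concern Gaussian errors, the SIM-L scheme, and $k\ge2$ regressors whose cumulative leverage is bounded by a sequence $\Lambda$ between $10k\log T$ and $T^{1/4}$.

First, we find the limits of testing under weak exogeneity. For every $h<\sqrt c$ we construct a panel with independent errors and a panel with a factor of strength $h$ whose observed data have asymptotically the same law. The two regressors used are bounded in probability and are not collinear. Hence any test, based on any estimator, either over-rejects under some null model or has only trivial power under some factor model. A trimmed eigenvalue test is valid and consistent for $h>\sqrt c$, so the worst-case power envelope is a step function. We also prove that the minimax squared Frobenius separation is of order $\Lambda$. In particular it is of order $\log T$ in the smallest class considered.

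Second, we show that a design condition removes the loss against a weak factor. Suppose that the normalized Gram matrices have nonrandom limits, uniformly over units and over each fraction of the sample. Then tests that take their weights from the past and their coefficient estimates from the future come arbitrarily close to the envelope of \citet{omh}, under otherwise arbitrary feedback. A condition of the kind imposed by \citet{hly} is therefore a substantive restriction, which cannot be replaced by stochastic boundedness of the Gram matrices and their inverses.

Other costs of feedback are known. \citet{cham} showed that average coefficients can be unidentified in short panels; see \citet{bon} for a survey. \citet{ms} study the bias caused by many weakly exogenous regressors. Logarithmic losses in estimating coefficients appear in \citet{lw} and \citet{kh}. \citet{jr} show that estimated time effects distort a particular test of cross-sectional correlation. Our lower bounds concern the error covariance, apply to all tests, and hold with two regressors as $T\to\infty$.

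Section~\ref{s:problem} reviews the existing benchmarks and states the problem. Section~\ref{s:weak} gives the results under weak exogeneity. Sections~\ref{s:stable} and~\ref{s:fe} treat stable designs and the fixed effects model. Section~\ref{s:conc} concludes, and the Appendix contains the proofs.

\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a symmetric matrix $A$, $A^+$ is the Moore--Penrose inverse, $\off A=A-\diag A$, and $f(A)$ is obtained by applying $f$ to the eigenvalues. The positive semidefinite order is $\preceq$, total variation distance is $\TV$, and $\Phi$ is the standard normal distribution function.

\section{Existing tests and the testing problem}\label{s:problem}

Consider the heterogeneous panel data model
\begin{equation}\label{model}
y_{it}=x_{it}'\beta_i+v_{it},\qquad i=1,\dots,n;\quad t=1,\dots,T,
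\end{equation}
where $x_{it}\in\mathbb R^k$ and $k\ge2$ is fixed. The data are all the pairs $(y_{it},x_{it})$. Put $v_t=(v_{1t},\dots,v_{nt})'$ and
\[
G_{it}=\sum_{s\le t}x_{is}x_{is}',\qquad \ell_{it}=x_{it}'G_{it}^+x_{it}\in[0,1].
\]

\begin{assumption}\label{a1}
$T\to\infty$ and $n/T\to c\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{a2}
There is a filtration $(\F_t)_{0\le t\le T}$ such that $x_{it}$ is $\F_{t-1}$-measurable, $v_t$ is $\F_t$-measurable, and $v_t\sim N(0,\Sigma)$ given $\F_{t-1}$. The coefficients $\beta_i$ and the positive definite matrix $\Sigma$ are $\F_0$-measurable.
\end{assumption}

\begin{assumption}\label{a3}
With probability tending to one, $\max_i\sum_t\ell_{it}\le\Lambda$. Here $\Lambda=\Lambda_T$ is a given sequence with $10k\log T\le\Lambda\le T^{1/4}$ for large $T$.
\end{assumption}

Let $\WW$ be the class of sequences of models satisfying Assumptions~\ref{a1}--\ref{a3}. Assumption~\ref{a2} lets each regressor depend in any way on the past of all units. Assumption~\ref{a3} is a growth condition. If $G_{it_0}$ is invertible, then $\ell_{it}=1-\det G_{i,t-1}/\det G_{it}$ for $t>t_0$, so
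\begin{equation}\label{logdet}
\sum_t\ell_{it}\le t_0+\log(\det G_{iT}/\det G_{it_0}).
\end{equation}
Thus $\Lambda$ of order $\log T$ suffices when $t_0$ is fixed and $|x_{it}|$ and $\|G_{it_0}^{-1}\|$ are bounded by a power of $T$. This allows trends and unit roots. An intercept alone gives $\sum_t\ell_{it}\sim\log T$.

Let $\Gamma$ be the correlation matrix of $\Sigma$. The null hypothesis is $H_0:\Gamma=I$. The weak factor alternative of strength $h>0$ is
\[
H_h:\quad \Sigma=D(I+huu')D,
\]
where $D$ is a nonrandom positive diagonal matrix and $u$ is $\F_0$-measurable and uniform on the unit sphere. The regressors may depend on $u$.

Fix $\alpha\in(0,1)$. A sequence of possibly randomized tests is \emph{valid} on a class $\mathcal C$ if its rejection probability has $\limsup$ at most $\alpha$ along every sequence in $\mathcal C$ satisfying $H_0$. The power envelope is
\[
\pi_{\mathcal C}(h)=\sup_{\text{tests valid on }\mathcal C}\ \ \inf_{\text{sequences in $\mathcal C$ satisfying }H_h}\ \ \liminf_{T\to\infty}P(\text{reject}).
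\]

For a sample made of the first $\tau$ periods, let $V$ be the $\tau\times n$ error matrix, with columns $v_{(i)}$. Let $P_i$ be the $\tau\times\tau$ projection on the regressors of unit $i$. The standardized OLS residual matrix is
\[
\hat U=(V-W)\hat D,\qquad W=(P_1v_{(1)},\dots,P_nv_{(n)}),
\]
where the diagonal matrix $\hat D$ gives each column the norm $\sqrt\tau$. For $\tau=T$, the residual correlation matrix is $\hat R=\hat U'\hat U/T$. The $RLM$ and $RLM_{PE}$ tests reject for large $\tr\hat R^2$ and $\tr\hat R^4$.

When the errors are observed up to a common unknown scale and $h<\sqrt c$, the envelope of \citet[Proposition 9]{omh} for eigenvalue based tests is
\begin{equation}\label{omh}
\pi^*(h)=\Phi\{s(h)+\Phi^{-1}(\alpha)\},\qquad s(h)^2=-\frac12\log\Big(1-\frac{h^2}c\Big)-\frac{h^2}{2c}.
\end{equation}
It rises continuously from $\alpha$ to one as $h$ increases from $0$ to $\sqrt c$. Table~\ref{tab} compares it with our results.

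\begin{table}[ht]
\centering
\caption{Power envelopes against a weak factor\label{tab}}
\medskip
\begin{tabular}{lcc}
\toprule
&$h<\sqrt c$&$h>\sqrt c$\\
\midrule
Observed errors \citep{omh}&$\pi^*(h)$&1\\
Weak exogeneity (Theorem~\ref{t:env})&$\alpha$&1\\
Weak exogeneity and a stable design (Theorem~\ref{t:stable})&$\pi^*(h)$&1\\
\bottomrule
\end{tabular}
\end{table}

\section{The limits of testing under weak exogeneity}\label{s:weak}

\subsection{Feedback can imitate a weak factor}

\begin{theorem}\label{t:mimic}
Let $0<h<\sqrt c$. There are two sequences in $\WW$, one with $\Sigma=I$ and one satisfying $H_h$, such that the total variation distance between their laws of the data tends to zero. Both have the form
\begin{equation}\label{form}
y_{it}=\mu_ig_t+\beta g_tz_{it}+v_{it},\qquad x_{it}=(g_t,\,g_tz_{it})',
\end{equation}
where $g_t$ is nonrandom and lies between $1$ and a constant. In both, for each $i$, $\max_t|x_{it}|$, $T^{-1}G_{iT}$ and $(T^{-1}G_{iT})^{-1}$ are $O_p(1)$. If $k>2$, the remaining regressors are zero and the last statement refers to the two in \eqref{form}.
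\end{theorem}

The proof has two stages. First, after averaging over $u$, the next error under $H_h$ with $D=I$ is approximately $N(0,I+f_\tau(S_\tau))$ given the past errors, where $S_\tau=\sum_{t\le\tau}v_tv_t'$ and
\begin{equation}\label{f}
f_\tau(s)=\Big[\max\Big\{\frac nh+\tau-\frac s{1+h},\ \frac T\kappa\Big\}\Big]^{-1},\qquad \kappa>\kappa(h)=\frac{h(1+h)}{(\sqrt c-h)^2}.
\end{equation}
So the factor changes the predictive covariance by a matrix of norm $O(1/T)$. Uncertainty about the coefficients $\mu_i$ has an effect of the same order. Second, we couple two Kalman filters for $\mu$ so that the two effects offset each other exactly. The regressor $z_{it}$ absorbs the difference between the two predictive means.

\begin{remark}
The theorem applies to $\tr\hat R^m$ for every $m$, with any estimator, centering or bootstrap critical value. It does not rest on allowing random parameters. After the truncation described in the Appendix, one can condition on $\F_0$. Every test then has a null model and a factor model, both with nonrandom parameters, for which its power is at most its null rejection probability plus $o(1)$. The result is a worst-case one, and does not deny power at particular designs.
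\end{remark}

\subsection{The trimmed eigenvalue test}

Estimation errors can add up along time directions shared by the regressors of many units, so we remove those directions. Let $\Pi$ be the projection on the span of the eigenvectors of $\sum_iP_i$ with eigenvalues at most $T^{1/3}$. The $TE$ test uses the full sample and rejects when
\[
T^{-1}\|\Pi\hat U\|^2>(1+\sqrt{n/T})^2+1/\log T .
\]

\begin{theorem}\label{t:env}
The power envelope on $\WW$ is
\[
\pi_\WW(h)=\begin{cases}\alpha,&0<h<\sqrt c,\\ 1,&h>\sqrt c.\end{cases}
\]
Along every sequence in $\WW$, the rejection probability of the $TE$ test tends to zero under $H_0$, and to one under $H_h$ with $h>\sqrt c$.
\end{theorem}

\subsection{General alternatives}

The $LM$ statistic targets $\|\Gamma-I\|_F^2$. For observed data, the corresponding squared distance must be of order $n/T\asymp1$ to be detected \citep{caima}. Under weak exogeneity it must be of order $\Lambda$.

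To define a test with this rate, compute $\hat U$ and $\hat D$ from the first $\tau=\lfloor T/2\rfloor$ periods. Let $\varphi(s)=\min\{s,\,4(1+\sqrt c)^2(1+\sqrt{2c})^2\}$. Let $r_t$ be the vector of recursive residuals $r_{it}=(1-\ell_{it})^{1/2}(y_{it}-x_{it}'\hat\beta_{i,t-1})$ of \citet{bde}, where $\hat\beta_{i,t-1}$ is the minimum norm OLS estimate from the periods before $t$. Put
\begin{equation}\label{SLM}
SLM=\frac1{T-\tau}\sum_{t>\tau}r_t'Br_t,\qquad B=\hat D\off\{\varphi(\hat U'\hat U/\tau)\}\hat D.
\end{equation}

\begin{theorem}\label{t:rate}
{\rm(a)} There are a constant $\epsilon_0=\epsilon_0(c)>0$ and two sequences in $\WW$, one with $\Gamma=I$ and one with $\|\Gamma-I\|_F^2\ge\epsilon_0\Lambda$, such that the total variation distance between their laws of the data tends to zero.

{\rm(b)} Let $\omega_T\to\infty$. Reject if the $TE$ test rejects or $SLM>\omega_T\Lambda$. Along every sequence in $\WW$, the rejection probability tends to zero under $H_0$, and to one if $\|\Gamma-I\|_F^2\ge2\omega_T\Lambda$.
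\end{theorem}

\section{Panel data models with a stable design}\label{s:stable}

The next condition is a version of Assumption 4(ii) of \citet{hly} that is uniform over units and applies to each fraction of the sample.

\begin{assumption}\label{a4}
There are nonrandom positive definite matrices $\Omega_i$, possibly depending on $T$, such that for every $x\in(0,1]$,
\[
\max_i\big\|T^{-1}\Omega_i^{-1/2}G_{i,\lfloor xT\rfloor}\Omega_i^{-1/2}-xI\big\|\cvp0.
\]
\end{assumption}

Let $\St$ consist of the sequences in $\WW$ that satisfy Assumption~\ref{a4}. Cross-products between the regressors of different units remain unrestricted.

Fix $h<\sqrt c$, $\kappa>\kappa(h)$ and an integer $J\ge3$, and put $t_j=\lfloor jT/J\rfloor$. For $j=1,\dots,J-2$, compute $\hat U$, $\hat D$ and $\Pi$ from the periods up to $t_j$, and set
\[
B_j=\hat D\off\{f_{t_j}(\hat U'\Pi\hat U)\}\hat D
\]
with $f$ as in \eqref{f}. For $t_j<t\le t_{j+1}$, let $\tilde v_{it}=y_{it}-x_{it}'\tilde\beta_{ij}$, where $\tilde\beta_{ij}$ is the OLS estimate from the periods \emph{after} $t_{j+1}$. The use of later observations follows the forward deviations of \citet{ab}. The forward--backward statistic is
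\[
FB=\frac1{2s_J}\sum_{j=1}^{J-2}\ \sum_{t_j<t\le t_{j+1}}\tilde v_t'B_j\tilde v_t,\qquad
s_J^2=\frac1{2J}\sum_{j=1}^{J-2}\Big(\frac{h^2}{c-h^2j/J}-\frac{h^2}c\Big).
\]

\begin{theorem}\label{t:stable}
Let $0<h<\sqrt c$. Along every sequence in $\St$, $FB\cvd N(0,1)$ under $H_0$ and $FB\cvd N(s_J,1)$ under $H_h$. Moreover $s_J\to s(h)$ as $J\to\infty$, and $\pi_\St(h)=\pi^*(h)$. For $h>\sqrt c$, $\pi_\St(h)=1$.
\end{theorem}

\begin{remark}
Theorems~\ref{t:env} and~\ref{t:stable} address the question of the best statistic raised by \citet{hly}. Below the threshold, no exponent $m$ guarantees nontrivial power on $\WW$. On $\St$, the best power is approached by resolvent weights tuned to $h$.
\end{remark}

\section{Fixed effects panel data model}\label{s:fe}

The impossibility is not caused by slope heterogeneity or by the factor $g_t$ in \eqref{form}. Consider
\begin{equation}\label{fe}
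y_{it}=\mu_i+\beta z_{it}+v_{it},
\end{equation}
with one predetermined regressor and a common slope.

\begin{theorem}\label{t:fe}
If $0<h<c/(1+2\sqrt c)$, Theorem~\ref{t:mimic} holds with $g_t\equiv1$. For such $h$, the power envelope on the models \eqref{fe} in $\WW$ equals $\alpha$.
\end{theorem}

For $n=T$ this range is $h<1/3$. The slope is $T^{-1/2}$ under the null and zero under the alternative. The regressor is a martingale whose steps respond to the latest forecast errors of all units, with weights learned from their past covariances. No choice of slope estimator can repair a residual based test on this class. We do not claim that the constant $c/(1+2\sqrt c)$ is sharp for \eqref{fe}.

\section{Conclusion}\label{s:conc}

In large Gaussian panels with at least two regressors, weak exogeneity and a leverage bound do not suffice to detect a factor below the eigenvalue threshold. The worst-case envelope jumps from $\alpha$ to one at $h=\sqrt c$, and the squared Frobenius separation equals the leverage bound up to constants. A stable design restores the envelope for observed errors.

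The lower bounds apply to every larger model that contains the Gaussian one. The upper bounds are proved for Gaussian errors only. Their tuning constants were chosen for the proofs, and finite sample performance has not been examined. The case $h=\sqrt c$, the case $k=1$, and the full envelope for model \eqref{fe} remain open.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Lemmas~\ref{l:couple}--\ref{l:pred} give the lower bounds, and Lemmas~\ref{l:lw} and~\ref{l:trim} are used for the tests. The letters $C$ and $\epsilon$ denote positive constants, independent of $T$, that may change from line to line.

We use three standard facts. First, a $\tau\times n$ standard Gaussian matrix has norm above $\sqrt\tau+\sqrt n+x$ with probability at most $e^{-x^2/2}$. Second, if $0\preceq A,B\preceq I/2$, the Kullback--Leibler divergence satisfies
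\begin{equation}\label{kl}
KL\{N(0,I+A),N(0,I+B)\}\le\|A-B\|_F^2 .
\end{equation}
Third, if $s\mapsto f(s^2)$ is $L$-Lipschitz on $\mathbb R$, then
\begin{equation}\label{lip}
\|f(U'U)-f(V'V)\|_F\le\sqrt2L\|U-V\|_F .
\end{equation}
Indeed, an $L$-Lipschitz function is $L$-Lipschitz in Frobenius norm on symmetric matrices, and we apply this to the symmetric dilations of $U$ and $V$.

We also use the following result of \citet{bs}. If $\Sigma=I+huu'$ and $n/\tau\to c'\in(0,\infty)$, then $\|S_\tau\|/\tau$ converges in probability to $(1+\sqrt{c'})^2$ when $h\le\sqrt{c'}$, and to the larger number $(1+h)(1+c'/h)$ when $h>\sqrt{c'}$.

\subsection*{Lower bounds}

Let $g_1,\dots,g_{T+1}$ and $q_1$ be positive numbers, and define $p_t=g_t^2q_t$ and $q_{t+1}=q_t/(1+p_t)$. Let $e_t\sim N(0,(1+p_t)I_n)$ be independent. For $t\le T+1$, let $A_t$ be a matrix function of $e_1,\dots,e_{t-1}$ with $0\preceq A_t\preceq p_tI$. Suppose that for $t\le T$,
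\begin{equation}\label{N}
N_t:=\frac1{g_t^2}\Big\{\frac{g_t^2}{g_{t+1}^2}A_{t+1}-A_t+\frac{2p_tA_t-A_t^2}{1+p_t}\Big\}\succeq0 .
\end{equation}
Given all the $e_t$, draw independent $\eta_t\sim N(0,N_t)$. Put $\HH_t=\sigma(e_s,\eta_s:s\le t)$, so that $e_t$ is independent of $\HH_{t-1}$. For $a\in\{0,1\}$ define
\[
M_t^a=q_tI-aA_t/g_t^2,\qquad m_1^a=0,\qquad m_{t+1}^a=m_t^a+\frac{g_tM_t^ae_t}{1+p_t}+a\eta_t .
\]
Given $\HH_T$, draw $\mu^a\sim N(m_{T+1}^a,M_{T+1}^a)$. Finally, set
\[
y_t=g_tm_t^1+e_t,\qquad z_t=\sqrt T(m_t^1-m_t^0),\qquad v_t^a=e_t-g_t(\mu^a-m_t^a).
\]

\begin{lemma}\label{l:couple}
The vector $z_t$ is $\HH_{t-1}$-measurable, and
\[
y_t=g_t\mu^0+T^{-1/2}g_tz_t+v_t^0=g_t\mu^1+v_t^1 .
\]
Given $\HH_{t-1}$, $\mu^a\sim N(m_t^a,M_t^a)$. Given $\HH_{t-1}$ and $\mu^a$, $v_t^a\sim N(0,I+aA_t)$.
\end{lemma}

\begin{proof}
The first sentence follows from the definitions. Expanding the square and using \eqref{N} gives
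\[
M_t^a-\frac{g_t^2(M_t^a)^2}{1+p_t}=M_{t+1}^a+aN_t .
\]
We obtain the law of $\mu^a$ by backward induction, starting at $T+1$. Suppose that $\mu^a\sim N(m_{t+1}^a,M_{t+1}^a)$ given $\HH_t$. The matrices $M_{t+1}^a$ and $N_t$ do not depend on $\eta_t$. Integrating $\eta_t$ out shows that, given $\HH_{t-1}$ and $e_t$,
\[
\mu^a\sim N\Big(m_t^a+\frac{g_tM_t^ae_t}{1+p_t},\ M_t^a-\frac{g_t^2(M_t^a)^2}{1+p_t}\Big).
\]
This covariance does not depend on $e_t$. So, given $\HH_{t-1}$, the pair $(\mu^a,e_t)$ is jointly Gaussian, $\mu^a\sim N(m_t^a,M_t^a)$, and $\operatorname{cov}(\mu^a,e_t)=g_tM_t^a$. This completes the induction. It also shows that $v_t^a$ is conditionally centered Gaussian and uncorrelated with $\mu^a$, with covariance $(1+p_t)I-g_t^2M_t^a=I+aA_t$.
\end{proof}

The same data therefore satisfy two regression models exactly. It remains to choose $A_t$ so that $v^1$ is close in law to the errors of an alternative. We use a standard criterion \citep[cf.][Chapter V]{js}, with $d_H^2(p,q)=1-\int\sqrt{pq}$.

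\begin{lemma}\label{l:hell}
Let $\mathbb P$ and $\mathbb Q$ be laws of $(v_1,\dots,v_T)$. Let $\Delta_t$ be the value of $d_H^2$ between their conditional laws of $v_t$ given the past. If $\sum_t\Delta_t\to0$ in $\mathbb P$-probability, then $\TV(\mathbb P,\mathbb Q)\to0$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$. Let $\tilde{\mathbb Q}$ use the kernel of $\mathbb Q$ at time $t$ if $\sum_{s\le t}\Delta_s\le\delta$, and that of $\mathbb P$ otherwise. Its one-step distances $\tilde\Delta_t$ from $\mathbb P$ sum to at most $\delta$ on every path. The affinity $1-d_H^2(\mathbb P,\tilde{\mathbb Q})$ is the mean of $\prod_t(1-\tilde\Delta_t)$ under the law whose kernels are the normalized geometric means. It is thus at least $1-\delta$, and $\TV(\mathbb P,\tilde{\mathbb Q})\le\sqrt{2\delta}$. Finally, $\TV(\tilde{\mathbb Q},\mathbb Q)\le\tilde{\mathbb Q}(\sum_t\Delta_t>\delta)\le\sqrt{2\delta}+o(1)$.
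\end{proof}

\begin{lemma}\label{l:res}
Let $h<\sqrt c$, let $f_\tau$ be as in \eqref{f}, and let $\Sigma$ be $I$, $(1+h/n)I$ or $I+huu'$. For some $\epsilon>0$, with probability tending to one,
\begin{equation}\label{margin}
n/h+\tau-\|S_\tau\|/(1+h)\ge T/\kappa+\epsilon T\qquad\text{for all }\tau\le T.
\end{equation}
Moreover, uniformly in $\tau\le T$,
\[
\tr f_\tau(S_\tau)=h+o_p(1),\qquad \tr f_\tau(S_\tau)^2=\frac{h^2}{n-h^2\tau}+o_p(1/n).
\]
\end{lemma}

\begin{proof}
Apply the largest eigenvalue limit on a finite grid of values of $\tau/T$, and use monotonicity in $\tau$. This gives $\|S_\tau\|\le(\sqrt n+\sqrt\tau)^2+o_p(T)$ uniformly. Then \eqref{margin} follows from
\begin{equation}\label{gap}
\frac nh+\tau-\frac{(\sqrt n+\sqrt\tau)^2}{1+h}=\frac{(\sqrt n-h\sqrt\tau)^2}{h(1+h)}\ge\frac{(1+o(1))T}{\kappa(h)}.
\end{equation}
On the event \eqref{margin}, $f_\tau(S_\tau)=h\{(n+h\tau)I-\theta S_\tau\}^{-1}$ with $\theta=h/(1+h)$.

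Let $\tau/T$ converge. By the Marchenko--Pastur law, the deterministic equivalent $\gamma$ of $\tr(\zeta I-\theta S_\tau)^{-1}$, for $\zeta$ above the spectrum, is obtained by inverting the decreasing branch of the convex function
\[
\zeta(\gamma)=\frac n\gamma+\frac{\theta\tau}{1-\theta\gamma},\qquad 0<\gamma<1/\theta .
\]
The equivalent of $\tr(\zeta I-\theta S_\tau)^{-2}$ is $-1/\zeta'(\gamma)$. Since $\zeta(1)=n+h\tau$ and $\zeta'(1)=-(n-h^2\tau)<0$, both limits follow. By interlacing, $\tr f_\tau(S_\tau)$ and $n\tr f_\tau(S_\tau)^2$ change by at most $C/T$ when $\tau$ increases by one. This gives uniformity.
\end{proof}

We consider two priors for $\Sigma$, each with its own functions $f_\tau$.
\begin{itemize}
\item[(F)] $\Sigma=I+huu'$ with $u$ uniform and $h<\sqrt c$. The functions are \eqref{f}, with $\kappa$ fixed.
\item[(W)] Put $b=(2+\sqrt c)^2$, $\kappa=\Lambda/20$, $\rho=\kappa/(3+b)$ and $\nu=\lceil T^2/\rho\rceil$. The matrix $\Sigma^{-1}$ is Wishart with $\nu+n+1$ degrees of freedom and scale $(\nu+3T)^{-1}I$, and
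\[
f_\tau(s)=\{3T-\tau+\min(s,bT)\}/\nu .
\]
\end{itemize}
In both cases, for large $T$, $\epsilon/T\le f_\tau\le\kappa/T$ and $s\mapsto f_\tau(s^2)$ is $C\kappa T^{-3/2}$-Lipschitz. We call $f_\tau(S)$ \emph{unclipped} if the maximum or minimum in its definition equals its first argument at every eigenvalue of $S$. Let $\mathbb L$ be the law under which $v_{\tau+1}\sim N(0,I+f_\tau(S_\tau))$ given $v_1,\dots,v_\tau$.

\begin{lemma}\label{l:pred}
In both cases, the total variation distance between $\mathbb L$ and the law of $T$ independent $N(0,\Sigma)$ vectors, averaged over the prior, tends to zero. In case {\rm(W)}, $\|\Gamma-I\|_F^2=(c^2+o_p(1))\rho$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:hell}, it suffices to show that the one-step values of $d_H^2$ are $o(1/T)$, uniformly in $\tau$, on an event of probability tending to one.

\emph{Case (F).} Work on an event where Lemma~\ref{l:res} holds with nonrandom error terms. Let $A=f_\tau(S_\tau)$ have eigenvalues $a_j\asymp1/n$. The posterior density of $u$ on the sphere is proportional to $\exp(\theta u'S_\tau u/2)$, and hence to $\exp(-hu'A^{-1}u/2)$. Since $\sum_ja_j=h+o(1)$, there is $\omega=o(n)$ such that the numbers $\sigma_j^2=(h/a_j+\omega)^{-1}$ sum to one. They satisfy $\sigma_j^2=(1+o(1))a_j/h$ uniformly.

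In the eigenbasis of $A$, the posterior is the law of $\xi\sim N(0,\diag(\sigma_j^2))$ given $|\xi|=1$. So the density of $u_j$ at $x$ is the $N(0,\sigma_j^2)$ density times $\phi_j(1-x^2)/\phi(1)$, where $\phi$ and $\phi_j$ are the densities of $|\xi|^2$ and $|\xi|^2-\xi_j^2$. The variables $\sqrt n(|\xi|^2-1)$ and $\sqrt n(|\xi|^2-\xi_j^2-1)$ are asymptotically centered normal with the same variance $2n\sum_l\sigma_l^4\asymp1$. Their characteristic functions are bounded by $(1+\epsilon s^2/n)^{-(n-1)/4}\le C/(1+s^2)$. By Fourier inversion, their densities approach the normal density uniformly. Hence $\phi_j(1-x^2)/\phi(1)$ is bounded, and tends to one uniformly in $j$ and $x^2\le n^{-3/4}$. The posterior is also invariant under sign changes of coordinates. Therefore
\begin{equation}\label{post}
\|hE(uu')-A\|_F^2=o(1/n),\qquad \max_jE\exp(\epsilon nu_j^2)\le C .
\end{equation}
For an independent copy $\bar u$ and $\lambda^2=2\epsilon n$, sign symmetry and Jensen's inequality give
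\begin{equation}\label{overlap}
Ee^{\lambda u'\bar u}\le E\exp\Big(\frac{\lambda^2}2\sum_j\bar u_j^2u_j^2\Big)\le C .
\end{equation}

The predictive law is that of $N(0,I)+w$, where $w=\sqrt h\,Zu$ and $Z$ is an independent standard normal variable. Conditioning on $|Z|\le n^{1/8}$ changes this law in total variation, and changes $EZ^2$, by less than any power of $1/n$. The law $N(0,I+A)$ has the same form with $w\sim N(0,A)$.

For symmetric $w$, the density of $N(0,I)+w$ with respect to $N(0,I)$ is $E_w\exp(w'v-|w|^2/2)$. Its Hermite expansion is $1+\frac12\tr\{E(ww')(vv'-I)\}$ plus a remainder with squared $L^2$ norm
\[
E(\cosh X-1-X^2/2)\le EX^4e^{|X|},\qquad X=w'\bar w,
\]
where $\bar w$ is an independent copy. This is $O(n^{-2})$ for the truncated predictive law, by \eqref{overlap}. It is also $O(n^{-2})$ for the Gaussian law, since $Ee^{\sqrt nX}=\det(I-nA^2)^{-1/2}\le C$. With \eqref{post}, the two densities $p$ and $q$ satisfy $\|p-q\|_{L^2}^2=o(1/n)$. The Gaussian density obeys $q\ge e^{-\tr A/2}\ge\epsilon$, and $(\sqrt p-\sqrt q)^2\le(p-q)^2/q$. Thus $d_H^2=o(1/n)$.

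\emph{Case (W).} Write $\Sigma^{-1}=\frac{\nu+n+1}{\nu+3T}(I+Z)$. Then $\|Z\|=O_p(\sqrt{n/\nu})=o_p(1)$ and $\|Z\|_F^2=O_p(n^2/\nu)$. By Chebyshev's inequality, $\|\off Z\|_F^2=(1+o_p(1))n^2/\nu$. Since $(I+Z)^{-1}=I-Z+Z^2(I+Z)^{-1}$, the statement about $\Gamma$ follows. Also $\|\Sigma-I\|\cvp0$, so $\|S_T\|\le bT$ with probability tending to one.

On that event, conjugacy shows that the predictive law is multivariate $t$. It is the law of
\[
\sqrt\xi\,N\Big(0,\ I+\frac\nu{\nu+\tau}f_\tau(S_\tau)\Big),\qquad \xi=\frac{\nu+\tau}{\chi^2_{\nu+\tau+2}} ,
\]
where $\xi$ is independent of the normal vector and has mean one and variance $O(1/\nu)$. Condition on $|\xi-1|\le T^{-1/2}$, which fails with probability $O(e^{-\epsilon\nu/T})$. The chi-squared divergence of this scale mixture from the law with $\xi=1$ is then
\[
E\{1-(\xi-1)(\bar\xi-1)\}^{-n/2}-1=O(n^2/\nu^2),
\]
by a second order Taylor expansion, because $n|(\xi-1)(\bar\xi-1)|\le C$. By \eqref{kl}, removing the factor $\nu/(\nu+\tau)$ costs $O(n\kappa^2/\nu^2)$. Both terms are $o(1/T)$, since $\kappa\le T^{1/4}$.
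\end{proof}

\noindent\textbf{Proofs of Theorems~\ref{t:mimic}, \ref{t:rate}(a) and \ref{t:fe}}

\begin{proof}
Use case (F) for Theorems~\ref{t:mimic} and~\ref{t:fe}, and case (W) for Theorem~\ref{t:rate}(a).

\emph{Step 1: choice of $g_t$.} For Theorems~\ref{t:mimic} and~\ref{t:rate}(a), take
\[
\text{(i)}\qquad q_1=p=3\kappa/T,\qquad g_t^2=(1+p)^{t-1}.
\]
Then $p_t\equiv p$ and $1\le g_t^2\le e^{3\kappa}$. For Theorem~\ref{t:fe}, the condition $h<c/(1+2\sqrt c)$ gives $h<\sqrt c$ and $\kappa(h)<1$. Choose $\kappa>\kappa(h)$ and $\delta>0$ with $(1+\delta)\kappa<1$, and take
\[
\text{(ii)}\qquad q_1=1/(\delta T),\qquad g_t\equiv1.
\]
Then $p_t=1/(\delta T+t-1)\ge1/\{(1+\delta)T\}$. Under both choices, $\kappa/T\le p_t\le C\kappa/T$.

\emph{Step 2: choice of $A_t$.} Let $S^e_\tau=\sum_{t\le\tau}e_te_t'$. Put $A_{\tau+1}=f_\tau(S_\tau^e)$ as long as these matrices are unclipped, which holds at $\tau=0$. From the first $\tau$ at which clipping occurs, put $A_{\tau+1}=A_\tau$. By the Gaussian norm bound and \eqref{gap}, clipping occurs with probability $O(Te^{-\epsilon T})$. We claim that always
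\[
A_{t+1}\succeq A_t(I+A_t)^{-1}.
\]
This is clear when $A_{t+1}=A_t$. Otherwise, in case (F), $A_{t+1}^{-1}\preceq A_t^{-1}+I$. In case (W), $A_{t+1}\succeq A_t-I/\nu$ and $A_t^2(I+A_t)^{-1}\succeq2T^2\nu^{-2}I\succeq I/\nu$.

Consequently $g_t^2N_t\succeq\psi(A_t)$, where
\[
\psi(\lambda)=\lambda\Big\{\frac{g_t^2/g_{t+1}^2}{1+\lambda}-1+\frac{2p_t-\lambda}{1+p_t}\Big\}.
\]
Under (i), $1/(1+\lambda)\ge1-\lambda$ gives $\psi(\lambda)\ge\lambda(p-2\lambda)/(1+p)$. Under (ii), $\lambda\le p_t$ gives $\psi(\lambda)\ge\lambda(p_t-\lambda)/(1+p_t)$. The eigenvalues of $A_t$ lie in $[\epsilon/T,\kappa/T]$, so
\begin{equation}\label{Nlow}
g_t^2N_t\succeq\epsilon T^{-2}I .
\end{equation}
Lemma~\ref{l:couple} applies. With $\F_t=\HH_t\vee\sigma(\mu^0)$, the data follow \eqref{form} and Assumption~\ref{a2} with $\Sigma=I$ and $\beta=T^{-1/2}$. This is the null model.

\emph{Step 3: the alternative model.} Let $\mathbb Q$ be the law of $(\mu^1,v_1^1,\eta_1,\dots,v_T^1,\eta_T)$. These variables determine $e_t=v_t^1+g_t(\mu^1-m_t^1)$ recursively, and so they determine the data. Factor $\mathbb Q$ into successive conditional laws in the order written. By Lemma~\ref{l:couple}, the factor for $v_t^1$ is $N(0,I+A_t)$.

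Keep the factors for $\mu^1$ and the $\eta_t$, and keep the map to the data. Define $\mathbb P$ by drawing $\Sigma$ from the prior, independently of $\mu^1$, and using $N(0,\Sigma)$ as the factor for each $v_t^1$. Under $\mathbb P$, the data follow \eqref{form} with $\beta=0$. Assumption~\ref{a2} holds for the filtration generated by the draw from the prior, $\mu^1$ and $(v_s^1,\eta_s)_{s\le t}$. This is the alternative model.

Define $\mathbb P'$ in the same way, with the factor $N(0,I+f_{t-1}(S_{t-1}))$ for $v_t^1$, where $S_\tau$ is formed from $v^1$. Under $\mathbb P$ and $\mathbb P'$, the conditional law of $(\mu^1,\eta)$ given $v^1$ is the same. So their total variation distance on these variables tends to zero by Lemma~\ref{l:pred}. By Lemma~\ref{l:couple},
\[
E_{\mathbb Q}\sum_t|e_t-v_t^1|^2=\sum_tg_t^2E_{\mathbb Q}\tr M_t^1\le n\sum_tp_t\le C\kappa T .
\]
The chain rule, \eqref{kl} and \eqref{lip} now give
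\[
KL(\mathbb Q,\mathbb P')\le\sum_tE_{\mathbb Q}\|A_t-f_{t-1}(S_{t-1})\|_F^2\le T\cdot C\kappa^2T^{-3}\cdot\kappa T+o(1)\to0 ,
\]
where $o(1)$ accounts for the clipping event. By Pinsker's inequality, the null and alternative laws of the data merge in total variation. In case (W), we finally condition on the $\F_0$-event $\|\Gamma-I\|_F^2\ge c^2\rho/2$, whose probability tends to one.

\emph{Step 4: the design.} By Step 3, it suffices to argue under the null model. We have $m_t^a=E(\mu^a\mid\HH_{t-1})$ and $E(\mu_i^a)^2\le q_1$. Doob's inequality gives $E\max_tz_{it}^2\le C\kappa$. Hence, with probability tending to one, $\max_{i,t}|z_{it}|\le T$ and $\max_i\det G_{iT}\le T^4e^{6\kappa}$. Also $z_1=0$ and
\[
z_{t+1}-z_t=\sqrt T\Big\{\eta_t-\frac{A_te_t}{g_t(1+p_t)}\Big\}.
\]
Given all the $e_t$, the path $(z_{it})_t$ therefore has independent Gaussian increments. By \eqref{Nlow}, their variances are at least $\epsilon/(Tg_t^2)$. In particular, $\det G_{i2}\ge z_{i2}^2\ge T^{-4}$ for all $i$, except with probability $O(nT^{-3/2})$. By \eqref{logdet},
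\[
\max_i\sum_t\ell_{it}\le2+8\log T+6\kappa\le\Lambda
\]
with probability tending to one. This is Assumption~\ref{a3}.

In case (F), $\kappa$ is fixed, so $\max_t|x_{it}|$ and $G_{iT}/T$ are $O_p(1)$. Let $\chi_t$ equal $-1$ on the first $\lfloor T/2\rfloor$ periods, $1$ on the last $\lfloor T/2\rfloor$, and $0$ otherwise. Then
\[
\det(G_{iT}/T)\ge T^{-1}\sum_t(z_{it}-\bar z_i)^2\ge\Big(T^{-1}\sum_t\chi_tz_{it}\Big)^2 .
\]
The last average is conditionally Gaussian with variance at least $\epsilon$. Hence $(G_{iT}/T)^{-1}=O_p(1)$.

Every valid test thus has limiting power at most $\alpha$ under the alternative model. The test that rejects at random with probability $\alpha$ attains this value.
\end{proof}

\subsection*{Upper bounds}

From the first $t$ with $\sum_{s\le t}\ell_{is}>\Lambda$, set the regressors of unit $i$ to zero, and redefine $y_{it}$ by \eqref{model}. This preserves Assumption~\ref{a2} and changes the data with probability $o(1)$. So we may assume that the leverage bound holds surely. The tests are invariant to the scale of each unit. We therefore take $\Sigma=I+huu'$ under $H_h$, and $\Sigma=\Gamma$ otherwise.

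The next lemma rests on the least squares identity used by \citet{lw}.

\begin{lemma}\label{l:lw}
Let $\varepsilon_t$ be martingale differences for a filtration $(\GG_t)$, with conditional variances at most a $\GG_0$-measurable $\sigma^2$. Let $x_t$ be predictable, with Gram matrices $G_t$, projection $P$ and $\sum_t\ell_t\le\Lambda$. Put $d_t=x_t'G_{t-1}^+\sum_{s<t}x_s\varepsilon_s$. Then, conditionally on $\GG_0$,
\[
E|P\varepsilon|^2+E\sum_t(1-\ell_t)d_t^2\le\sigma^2\Lambda .
\]
If the $\varepsilon_t$ are conditionally normal, then also $E|P\varepsilon|^4\le C\sigma^4\Lambda^2$.
\end{lemma}

\begin{proof}
The residual sum of squares equals $\sum_t(1-\ell_t)(\varepsilon_t-d_t)^2$. This includes periods where $x_t$ is outside the range of $G_{t-1}$, for which $\ell_t=1$. Hence
\[
|P\varepsilon|^2+\sum_t(1-\ell_t)d_t^2=\sum_t\ell_t\varepsilon_t^2+2\sum_t(1-\ell_t)d_t\varepsilon_t .
\]
Since $(1-\ell_t)d_t^2\le\sum_{s<t}\varepsilon_s^2$, the last sum is a square integrable martingale. Taking expectations proves the first bound, and shows that this martingale has variance at most $\sigma^4\Lambda$. The second bound follows from $(\sum_t\ell_t\varepsilon_t^2)^2\le\Lambda\sum_t\ell_t\varepsilon_t^4$.
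\end{proof}

\begin{lemma}\label{l:trim}
Consider a sequence in $\WW$ and the first $\tau$ periods, with $\tau/T$ bounded away from zero.
\begin{itemize}
\item[\rm(a)] $\operatorname{rank}(I-\Pi)\le knT^{-1/3}$, $\|\hat D-I\|=O_p(T^{-1/4})$, and $\|\Pi(\hat U-V)\|=O_p(T^{-1/24})\|V\|$.
\item[\rm(b)] If $w\in\mathbb R^n$ is measurable with respect to $\F_0\vee\sigma(V'V)$, then $|(I-\Pi)Vw|=o_p(1)|Vw|$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The rank bound follows from $\tr\sum_iP_i\le kn$. Put $Q_i=|P_iv_{(i)}|^2$. By Lemma~\ref{l:lw}, $\sum_iQ_i^2=O_p(T^{3/2})$, so $\max_iQ_i=O_p(T^{3/4})$. Chi-squared concentration and $\max_i|\Sigma_{ii}-1|=O_p(\log T/T)$ then give the bound on $\hat D$.

Next, $WW'\preceq\sum_iQ_iP_i$. Separate the units according to whether $Q_i\le T^{7/12}$. This gives
\[
\|\Pi W\|^2\le T^{7/12}\Big\|\Pi\sum_iP_i\,\Pi\Big\|+T^{-7/12}\sum_iQ_i^2=O_p(T^{11/12}).
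\]
Since $\|V\|\ge|v_{(1)}|=(1+o_p(1))\sqrt\tau$, the last bound follows.

(b) Put $\varepsilon=Vw$ and $\GG_t=\F_t\vee\sigma(v_sv_s':s\le\tau)$. Given $\F_{t-1}$, the law of $(v_t,\dots,v_\tau)$ is invariant under a change of sign of $v_t$. So $\varepsilon_t$ is a martingale difference for $(\GG_t)$, and $\varepsilon_t^2$ is $\GG_0$-measurable. Lemma~\ref{l:lw} gives
\[
|(I-\Pi)\varepsilon|^2\le T^{-1/3}\sum_i|P_i\varepsilon|^2=O_p(T^{-1/3}n\Lambda)\max_t\varepsilon_t^2 .
\]
Given $\F_0$, left multiplication by an orthogonal matrix preserves the law of $V$ and the value of $V'V$. Hence the direction of $\varepsilon$ is uniform on the sphere, and $\max_t\varepsilon_t^2=O_p(\log T/T)|\varepsilon|^2$. The claim follows from $\Lambda\le T^{1/4}$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t:env}}

\begin{proof}
The case $h<\sqrt c$ follows from Theorem~\ref{t:mimic}. Under $H_0$, Lemma~\ref{l:trim}(a) gives $T^{-1}\|\Pi\hat U\|^2\le(1+\sqrt{n/T})^2+O_p(T^{-1/24})$, so the rejection probability tends to zero. In general, apply Lemma~\ref{l:trim}(b) to a leading eigenvector of $V'V$. With part (a), this gives
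\begin{equation}\label{top}
\|\Pi\hat U\|=(1+o_p(1))\|V\|.
\end{equation}
For $h>\sqrt c$, $\|V\|^2/T\cvp(1+h)(1+c/h)>(1+\sqrt c)^2$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t:rate}(b)}

\begin{proof}
On the $\F_0$-event $\|\Gamma\|>2(1+\sqrt c)^2$, we have $\|V\|^2/T\ge(1+o_p(1))\|\Gamma\|$, so the $TE$ test rejects by \eqref{top}. Work on the complement and put $\delta=\|\Gamma-I\|_F$. It suffices to prove
\begin{equation}\label{slm}
SLM=\delta^2+O_p(\delta\sqrt\Lambda+\Lambda).
\end{equation}

In the first half of the sample, Lemma~\ref{l:lw} gives $\|W\|_F^2=O_p(n\Lambda)$ and $\|\hat D-I\|_F=O_p(1)$. Hence $\|\hat U-V\|_F=O_p(\sqrt{T\Lambda})$. With probability tending to one, $\varphi(V'V/\tau)=V'V/\tau$ and $\|B\|\le C$. By \eqref{lip}, $\|B-\off(V'V/\tau)\|_F=O_p(\sqrt\Lambda)$. Given $\F_0$, $\tr\{(V'V/\tau)(\Gamma-I)\}$ has mean $\delta^2$ and variance $O(\delta^2/T)$. Since $B$ and $\Gamma-I$ have zero diagonals,
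\[
\tr(B\Gamma)=\delta^2+O_p(\delta\sqrt\Lambda).
\]

Now set $B$ to zero on the $\F_\tau$-event $\|B\|>C$. The average of $v_t'Bv_t$ over $t>\tau$ is $\tr(B\Gamma)+O_p(1)$. Write
\[
r_{it}=v_{it}-a_{it}v_{it}-\tilde d_{it},\qquad a_{it}=1-\sqrt{1-\ell_{it}}\in[0,\ell_{it}],\qquad \tilde d_{it}=\sqrt{1-\ell_{it}}\,d_{it},
\]
with $d_{it}$ as in Lemma~\ref{l:lw}. Both $a_{it}$ and $\tilde d_{it}$ are predictable, and $E\sum_t|r_t-v_t|^2\le Cn\Lambda$. This bounds the term quadratic in $r_t-v_t$. For the cross terms, $E\sum_{t>\tau}\sum_ia_{it}|v_{it}(Bv_t)_i|\le Cn\Lambda$, and $\sum_{t>\tau}v_t'B\tilde d_t$ is a martingale with variance at most $Cn\Lambda$. Dividing by $T-\tau$ proves \eqref{slm}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t:stable}}

\begin{proof}
In Steps 1 and 2, fix $j$ and write $\tau=t_j$ and $B=B_j$.

\emph{Step 1: the weights.} Put $A=f_\tau(V'V)$, $A^\circ=f_\tau(V'\Pi V)$ and $\hat A=f_\tau(\hat U'\Pi\hat U)$. By \eqref{margin} and Lemma~\ref{l:trim}(a), all three are unclipped with probability tending to one, and $\|\hat A-A^\circ\|=o_p(1/n)$. The matrix
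\[
A-A^\circ=A^\circ V'(I-\Pi)VA/(1+h)
\]
has rank $o(n)$ and norm $O(1/n)$. Hence $\|\hat A-A\|_F=o_p(n^{-1/2})$. Under $H_h$, Lemma~\ref{l:trim}(b) with $w=Au$ also gives $u'(\hat A-A)u=o_p(1/n)$.

Under both hypotheses, the law of $A$ is invariant under orthogonal conjugation. Thus $E\sum_i(A_{ii}-\tr A/n)^2=O(n^{-2})$, and Lemma~\ref{l:res} gives $\|\diag\hat A-(h/n)I\|_F=o_p(n^{-1/2})$. Since $\sum_iu_i^4=O_p(1/n)$, it follows that $u'(\diag\hat A)u=h/n+o_p(1/n)$.

To evaluate $u'Au$ under $H_h$, put $\zeta=n+h\tau$, $w=Vu$ and $V_\perp=V(I-uu')$. Given $u$, $w\sim N(0,(1+h)I_\tau)$ is independent of $V_\perp$. The Schur complement formula gives
\[
u'Au=\frac h{\zeta-\theta\zeta\,w'(\zeta I-\theta V_\perp V_\perp')^{-1}w}.
\]
By Lemma~\ref{l:res} and interlacing, the inverse matrix here has norm $O_p(1/T)$ and trace $1+(\tau-n)/\zeta+o_p(1)=(1+h)\tau/\zeta+o_p(1)$. So the denominator is $n-h^2\tau+o_p(n)$.

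Put $\gamma_j=h^2/(c-h^2j/J)-h^2/c$. As $\|\hat D-I\|\cvp0$, we conclude that $\|B\|\le C/T$ with probability tending to one, and that $T\|B\|_F^2\cvp\gamma_j$. Moreover, $T\tr(B\Sigma)$ is zero under $H_0$ and tends to $\gamma_j$ in probability under $H_h$. Given $\F_\tau$, the Gaussian quadratic form $\frac12\sum_{t_j<t\le t_{j+1}}v_t'Bv_t$ is therefore asymptotically normal with variance $\gamma_j/(2J)$. Its limiting mean is $0$ under $H_0$ and $\gamma_j/(2J)$ under $H_h$. These conditional limits are nonrandom, so the blocks are asymptotically independent. This gives the stated limits for $FB$ with $v_t$ in place of $\tilde v_t$.

\emph{Step 2: the residuals.} Replace $x_{it}$ by $(T\Omega_i)^{-1/2}x_{it}$, which leaves $FB$ unchanged. By predictable truncation we may assume that $\sum_t|x_{it}|^2\le2k$ for all $i$ and that $\|B\|\le C/T$. Let $X_t$ be the $n\times nk$ block diagonal matrix with blocks $x_{it}'$. Let $\delta$ stack the vectors $\tilde\beta_{ij}-\beta_i$. With sums over $t_j<t\le t_{j+1}$,
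\[
\sum(\tilde v_t'B\tilde v_t-v_t'Bv_t)=-2m'\delta+\delta'K\delta,\qquad m=\sum X_t'Bv_t,\quad K=\sum X_t'BX_t .
\]
Both $m$ and $K$ are $\F_{t_{j+1}}$-measurable, with $E|m|^2\le C/T$ and $\|K\|\le C/T$. The diagonal $k\times k$ blocks of $K$ vanish.

Put $\xi_t=\sum_{t_{j+1}<s\le t}X_s'v_s$, so that $E|\xi_T|^2\le Cn$. Assumption~\ref{a4} gives
\[
\big|\delta-\{1-(j+1)/J\}^{-1}\xi_T\big|=o_p(\sqrt n).
\]
It therefore suffices to show that $m'\xi_T$ and $\xi_T'K\xi_T$ are $o_p(1)$. The first is a martingale with variance at most $CE|m|^2$. For the second,
\[
\xi_T'K\xi_T=2\sum_{t>t_{j+1}}v_t'X_tK\xi_{t-1}+\sum_{t>t_{j+1}}v_t'X_tKX_t'v_t .
\]
The first sum is a martingale. Write $(K\xi_t)_i$ for the $i$th block of $K\xi_t$. By Doob's inequality, the variance of that sum is at most
\[
CE\sum_t|X_tK\xi_{t-1}|^2\le C\sum_iE\max_t|(K\xi_t)_i|^2\le CE|K\xi_T|^2\le C/T .
\]
In the second sum, $X_tKX_t'$ has zero diagonal. So the conditional means vanish under $H_0$. Under $H_h$, their absolute values sum to at most $h\|K\|\sum_t|X_t'u|^2\le C/T$. The conditional variances sum to at most $C\|K\|^2\sum_t\|X_t\|_F^2\le C/T$. This proves the limits for $FB$.

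The test that rejects when $FB>\Phi^{-1}(1-\alpha)$ is thus valid on $\St$, with power $\Phi\{s_J+\Phi^{-1}(\alpha)\}$. The number $s_J^2$ is a Riemann sum for
\[
\frac12\int_0^1\Big(\frac{h^2}{c-h^2x}-\frac{h^2}c\Big)dx=s(h)^2 .
\]
Hence $\pi_\St(h)\ge\pi^*(h)$.

\emph{Step 3: the reverse inequality.} This is the bound of \citet{omh}; we derive it here for all tests. Take $k$ seasonal dummies as regressors and $\beta_i=0$. This design lies in $\St$. Compare the null $\Sigma=(1+h/n)I$ with $H_h$ for $D=I$. By Lemma~\ref{l:pred}, the latter can be replaced by $\mathbb L$.

Put $\Delta_t=f_{t-1}(S_{t-1})-(h/n)I$, so that $\|\Delta_t\|\le C/T$. Under the null, the $t$th increment of the log likelihood ratio has conditional mean $-\frac14\|\Delta_t\|_F^2+O(T^{-2})$, variance $\frac12\|\Delta_t\|_F^2+O(T^{-2})$ and fourth central moment $O(T^{-2})$. Lemma~\ref{l:res} gives $\frac12\sum_t\|\Delta_t\|_F^2\cvp s(h)^2$. By the martingale central limit theorem, the log likelihood ratio converges in law to $N(-s(h)^2/2,s(h)^2)$. The Neyman--Pearson lemma and Le Cam's third lemma give $\pi_\St(h)\le\pi^*(h)$.

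For $h>\sqrt c$, the $TE$ test gives $\pi_\St(h)=1$.
\end{proof}

\end{document}
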